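\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\PG}{\mathrm{PAYG}}
\newcommand{\Tstar}{\mathcal T_\Pi^\star}
\newcommand{\Rate}{\mathfrak R_\Pi}
\newcommand{\err}{\mathsf{Err}}
\newcommand{\dd}{\mathrm d}
\numberwithin{equation}{section}

\title{Knowing the Prior Is Worth a Constant Factor\\ in Bayesian Best-Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
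\maketitle

\begin{abstract}
We consider Bayesian best-arm identification in which a learner pays for
errors, abstentions and observations. We give one algorithm that is never told
the prior and whose Bayes risk is within a universal constant factor of the
optimum, simultaneously for all atomless i.i.d.\ priors and all mixtures of
them. The factor is the same for every number of arms, every regular
one-parameter exponential family of rewards and all prices. The result extends
to dependent priors with bounded interactions, with a factor that depends only
on the bound. The proof gives an explicit non-asymptotic formula for the Bayes
risk, and hence for the sample complexity under an error budget $\delta$ and an
abstention budget $\alpha$. For $K$ Gaussian arms with i.i.d.\ Gaussian means
of variance $\sigma_0^2$, and $\alpha+\delta$ below a universal constant, the
sample complexity is, up to universal factors,
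\[
 K+\frac{K\log(1/\delta)}{\sigma_0^2\log K}
 +\frac{\log K}{\sigma_0^2}\cdot
  \frac{1+\log((\alpha+\delta)/\delta)}{\alpha+\delta}.
\]
Symmetry alone is not enough: over all exchangeable priors on Gaussian arms,
the best factor achievable without the prior is of order $K$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In Bayesian fixed-confidence best-arm identification (BAI), the means of $K$
arms are drawn from a prior, and both the error probability and the number of
observations are averaged over that prior. \citet{JKY24} showed that this
differs sharply from the frequentist problem. Under a Gaussian prior, any
algorithm that is $\delta$-correct at every instance has infinite average cost,
whereas an algorithm that knows the prior has finite cost. \citet{HHT26b}
allowed the learner to abstain with probability $\alpha$. For Gaussian rewards
and independent Gaussian priors, they found that the optimal cost has order
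\begin{equation}\label{eq:hht}
 \frac{\kappa_\nu^2}{\alpha+\delta}
 \left[1+\log\frac{\alpha+\delta}{\delta}\right]
 \qquad\text{as }\alpha+\delta\downarrow0,
\end{equation}
where $\kappa_\nu$ is the density at zero of the gap between the two best arms.
They proposed non-Gaussian rewards and dependent priors for further study.

These results, and the later ones of \citet{RP26}, fix the prior and the number
of arms and let the budgets vanish. Only the two best arms matter in that
limit. The results therefore do not determine the cost of a given experiment
with a thousand arms and a one percent error budget. They also assume that the
prior is known, which is rarely true. This paper answers two questions:
\emph{what is the Bayesian cost of identification at a given number of arms and
given budgets, and how much is lost by not knowing the prior?}

\paragraph{Contributions.}
Let an error cost $1$, an abstention $\lambda$ and an observation $c$. Rewards
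come from any known regular one-parameter exponential family.
\begin{enumerate}[leftmargin=*]
\item \textbf{A Prior-Free Algorithm.}
We introduce \textsc{Pay-as-You-Go} ($\PG$), which sets each confidence level
from the amount already spent. Its only tuning inputs are $c$ and $\lambda$. At
every instance $\mu$ its risk is $O(\min\{\lambda,cH_c(\mu)\})$, for an
explicit quantity $H_c$ (Theorem~\ref{thm:upper}).

\item \textbf{A Matching Lower Bound for Each Prior.}
For every atomless i.i.d.\ prior, and every mixture of such priors, a policy
that knows the prior has Bayes risk $\Omega(\E\min\{\lambda,cH_c(\mu)\})$
(Theorem~\ref{thm:lower}). The constant is universal. No density, tail or
margin condition is required, and no limit is taken. Thus $\PG$ is within a
constant factor of Bayes-optimal for all these priors at once. The same holds
for dependent priors with bounded interactions. We deduce the sample complexity
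under budgets $(\delta,\alpha)$, up to constant factors in the cost and the
budgets (Corollary~\ref{cor:optimal}).

\item \textbf{The Full Gaussian Rate and the Role of Independence.}
For i.i.d.\ Gaussian priors we obtain the three-term rate in the abstract, of
which \eqref{eq:hht} is the last term (Corollary~\ref{cor:gauss}). We also show
that over all exchangeable priors the price of not knowing the prior is
$\Theta(K)$ (Proposition~\ref{prop:exch}).
\end{enumerate}

\subsection{Related Work}

\paragraph{Bayesian BAI.}
Besides \eqref{eq:hht}, \citet{HHT26b} obtain exact leading constants when
$\alpha/\delta\to\infty$. We do not study leading constants, and we borrow
their terminal randomization. \citet{HHT26a} treat abstention with a fixed
budget. The closest other work is \citet{RP26}, which allows dependent priors
and exponential families with means in a compact interval, without abstention.
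Suppose that the top-two gap has distribution function of order $x^\gamma$ and
that the prior is roughly symmetric near ties. They show that the cost as
$\delta\downarrow0$ has order $\delta^{1-2/\gamma}$, $\log^2(1/\delta)$ or
$\log(1/\delta)$, according as $\gamma<2$, $\gamma=2$ or $\gamma>2$. Their
algorithm uses the prior through a calibrated horizon. Their lower bound
involves only the two best arms, and the ratio of their bounds depends on $K$,
the prior and the reward family.

\paragraph{Frequentist Fixed-Confidence BAI.}
Our sampling rule is a variant of LUCB \citep{KTAS12} with likelihood-ratio
intervals \citep{KK13}. The idea of allocating error to each gap scale in
proportion to its cost comes from the gap-entropy conjecture
\citep{CL16,CLQ17}, recently proved for Gaussian arms by \citet{AKL26} and
\citet{YZZ26}. Separating scales by the number of pulls of one arm, as our
lower bound does, goes back to \citet{Farrell64} and is used by \citet{AKL26}.
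Those lower bounds require correctness at every instance, so they do not apply
to Bayesian policies.

\paragraph{Sampling Costs and Prior Independence.}
For the sign of one parameter, \citet{Lai88} showed that a likelihood-ratio
test with threshold about $\log(1/(cn))$ after $n$ observations is
asymptotically Bayes for a large class of priors. Our result is a
non-asymptotic, many-armed counterpart up to constants. Confidence levels that
depend on the pull counts of the other arms appear in regret minimization in
\citet{Lattimore18}. \citet{HK25} study frequentist BAI with a sampling cost
and obtain bounds on the misidentification risk that match up to logarithmic
factors. Competing with the optimum of every i.i.d.\ prior by a single
procedure is the aim of prior-independent mechanism design \citep{DRY15}.

\section{Problem Formulation and Preliminaries}\label{sec:model}

\subsection{Model, Risk and Priors}

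Fix a regular, nondegenerate one-parameter exponential family. Its members
$P_y$ are indexed by their mean $y$ in an open interval $I$ and have densities
$p_y(x)=\exp(\theta_yx-b(\theta_y))$, with $\theta_y$ increasing in $y$.
Gaussian rewards of known variance and Bernoulli, Poisson and exponential
rewards are examples. An instance is a vector $\mu\in I^K$, $K\ge2$, with a
unique best arm $a^\star$. We write
$\mu_{(1)}>\mu_{(2)}\ge\cdots\ge\mu_{(K)}$ for the ordered means and
$\Delta_r:=\mu_{(1)}-\mu_{(r)}$. Given $\mu$, all rewards are independent, and
those of arm $i$ have law $P_{\mu_i}$.

A policy $\pi$ may be adaptive and randomized. It pulls arm $i$ a total of
$T_i$ times, stops at $\tau=\sum_iT_i$, and outputs $D\in[K]\cup\{?\}$, where
$?$ means abstention. Let $\err:=\{D\in[K]\setminus\{a^\star\}\}$. For prices
$c>0$ and $\lambda\in(0,1]$ and a prior $\Pi$, define
\[
 R^\pi(\mu):=\Pp_\mu(\err)+\lambda\Pp_\mu(D={?})+c\,\E_\mu[\tau],\qquad
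 R^\pi(\Pi):=\E_\Pi[R^\pi(\mu)],\qquad
 R^\star(\Pi):=\inf_\pi R^\pi(\Pi).
\]
As in \citet{HHT26b}, a policy is \emph{$(\delta,\alpha)$-feasible} if it stops
almost surely, $\Pp_\Pi(\err)\le\delta$ and $\Pp_\Pi(D={?})\le\alpha$. The
infimum of $\E_\Pi[\tau]$ over such policies is $\Tstar(\delta,\alpha)$. The
policies in both infima may depend on $\Pi$.

\begin{definition}[Balanced Priors]\label{def:balanced}
Let $B\ge1$. A prior $\Pi$ is \emph{$B$-balanced} if, for some atomless law $F$
on $I$, it has a density $w$ with respect to $F^{\otimes K}$ such that
$w(\mu)\le Bw(\mu')$ whenever $\mu,\mu'\in I^K$ differ in one coordinate. The
class $\mathcal P_B$ consists of all mixtures of $B$-balanced priors. The law
$F$ may vary between the components.
\end{definition}

The class $\mathcal P_1$ contains every hierarchical prior in which the means
are conditionally i.i.d.\ from an atomless law, even a singular or heavy-tailed
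one. By de Finetti's theorem, these are the laws of the first $K$ terms of the
infinite exchangeable sequences without ties. The class $\mathcal P_B$ also
contains independent atomless priors whose marginals have pairwise density
ratios at most $\sqrt B$. It contains Markov random fields
$w\propto\exp(\sum_{i<j}\varphi_{ij}(\mu_i,\mu_j))$ when the oscillations of
the potentials at each arm sum to at most $\log B$.

\subsection{The Testing Time and the Hardness of an Instance}

For $x>0$, $s\in(0,1)$ and distinct $y,z\in I$, let
\[
 L(x):=2+\log_+\frac1x,\qquad
 d_s(y,z):=-\frac1{1-s}\log\E_{P_y}\bigl[(p_z/p_y)^s\bigr].
\]
Thus $d_s$ is a R\'enyi divergence. The \emph{testing time} at price $x$ is
\begin{equation}\label{eq:N}
 N_x(y,z):=\min\bigl\{n\in[1,\infty):\ n\,d_{1/L(xn)}(y,z)\ge1\bigr\}.
\end{equation}
Informally, it is the number $n$ of observations from $P_y$ needed to reject
$z$ at a significance level equal to their cost $xn$. Divergences whose order
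is the reciprocal of a logarithm also govern simple binary testing
\citep{PJL24}. Define the \emph{hardness} and the \emph{capped cost} of an
instance by
\begin{equation}\label{eq:H}
 H_c(\mu):=\inf_{\mu_{(2)}<z<\mu_{(1)}}\ \sum_{r=1}^KN_{cr}(\mu_{(r)},z),
 \qquad \rho(\mu):=\min\{\lambda,\ cH_c(\mu)\}.
\end{equation}
The arm of rank $r$ is tested as if its observations cost $r$ times as much.

\begin{lemma}[Properties of the Testing Time]\label{lem:N}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $N_x(y,z)$ is finite. If $1<n\le N_x(y,z)$, then
$n\,d_{1/L(xn)}(y,z)\le1$.
\item $N_x(y,z)$ does not increase when $y$ or $z$ moves away from the other.
For $x\le x'$, we have $N_{x'}\le N_x\le(x'/x)N_{x'}$.
\item For unit-variance Gaussian rewards, up to universal factors,
\begin{equation}\label{eq:Hgauss}
 H_c(\mu)\asymp K+\sum_{r=2}^K\Delta_r^{-2}L\bigl(cr\Delta_r^{-2}\bigr).
\end{equation}
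\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:N}.

\section{Algorithm and Upper Bounds}\label{sec:algorithm}

\subsection{\textsc{Pay-as-You-Go}}

\paragraph{Batches and Tickets.}
The pulls of each arm are split into consecutive batches of sizes
$1,2,4,\ldots$. A batch is \emph{opened} just before its first pull. It then
receives a \emph{ticket} $j$, equal to one plus the number of batches of the
same size opened earlier by other arms. For a batch of size $n$, the amount
committed so far to batches of that size is $cjn$.

\paragraph{Confidence Bounds.}
For a batch of size $n$ with mean $\overline Y$, let
\[
 g(z):=n\sup_{y\in I}
 \bigl\{(\theta_y-\theta_z)\overline Y-b(\theta_y)+b(\theta_z)\bigr\}
\]
be its largest log-likelihood ratio against $z$. With $\inf\emptyset=\infty$
and $\sup\emptyset=-\infty$, its bounds are
\begin{equation}\label{eq:bounds}
 \mathsf u:=\inf\{z\in I:z>\overline Y,\ g(z)>L(cjn)\},\qquad
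 \mathsf l:=\sup\{z\in I:z<\overline Y,\ g(z)>L(cn)\}.
\end{equation}
For unit-variance Gaussian rewards,
$\mathsf u=\overline Y+\sqrt{2L(cjn)/n}$ and
$\mathsf l=\overline Y-\sqrt{2L(cn)/n}$. The two levels differ because the
lower bounds must hold for every arm, while the upper bounds need only hold for
the best arm.

\begin{algorithm2e}[ht]
\caption{\textsc{Pay-as-You-Go}}
\DontPrintSemicolon
\KwIn{Prices $c>0$ and $\lambda\in(0,1]$.}
Set $t\gets0$, and $\overline\mu_i\gets\infty$, $\underline\mu_i\gets-\infty$
for all $i$\;
\While{true}{
 Let $i_1,i_2$ be the arms with the largest and second-largest
 $\overline\mu_i$, with ties broken by index\;
 \lIf{$\underline\mu_{i_1}\ge\overline\mu_{i_2}$}{\Return $i_1$}
 \lIf{$c(t+2)>\lambda$}{\Return $?$}
 Pull $i_1$, then $i_2$, and set $t\gets t+2$\;
 If this completes a batch of arm $i$, set
 $\overline\mu_i\gets\min\{\overline\mu_i,\mathsf u\}$ and
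 $\underline\mu_i\gets\max\{\underline\mu_i,\mathsf l\}$ by \eqref{eq:bounds}\;
}
\end{algorithm2e}

\paragraph{Terminal Decision.}
Under budgets $(\delta,\alpha)$ we take $\lambda=\delta/(\alpha+\delta)$ and add
the \emph{terminal coin} of \citet{HHT26b}: an output $?$ is replaced by $i_1$
with probability $\lambda$. When $\alpha=0$, this version never abstains.

\subsection{Guarantees at Every Instance}

\begin{theorem}[Guarantees for \textsc{Pay-as-You-Go}]\label{thm:upper}
For all $c>0$, $\lambda\in(0,1]$ and every instance $\mu$, the algorithm
satisfies $c\tau\le\lambda$ and
\[
 \Pp_\mu(\err)\le c\,\E_\mu[\tau],\qquad
 \E_\mu[\tau]\le213\,H_c(\mu),\qquad
 R^{\PG}(\mu)\le640\,\rho(\mu).
\]
\end{theorem}

\emph{Proof Sketch.}
On every sample path, the failure levels of the relevant bounds sum to at most
the amount spent. This controls the error. For the cost, fix $z$ between the
two largest means. As long as the upper bound of the best arm is valid, each
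round pulls an arm that has not yet been separated from $z$. The arm of rank
$r$ is separated after about $N_{cr}(\mu_{(r)},z)$ pulls unless its ticket is
much smaller than $r$. Tickets are distinct, so few arms hold small ones.
Appendix~\ref{app:upper} gives the full proof.

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}[Impossibility]\label{thm:lower}
For each $B\ge1$ there is a constant $C_B\ge1$, depending only on $B$, with the
following property. For every reward family, $K\ge2$, $c>0$, $\lambda\in(0,1]$
and $\Pi\in\mathcal P_B$, every policy $\pi$ satisfies
\[
 R^\pi(\Pi)\ge C_B^{-1}\,\E_\Pi[\rho(\mu)].
\]
\end{theorem}

\emph{Proof Sketch.}
On the quantile scale all atomless i.i.d.\ priors are the same. Whatever the
prior, each apparently inferior arm has probability of order $1/K$ of lying
just above the current best, and the policy has to rule this out. We fix the
other arms and compare this one alternative with $K$ possible positions of the
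arm at once, using a many-to-one change of measure (Lemma~\ref{lem:many}). This
shows that the $r$th position costs the testing time at price $cr$. A second
comparison handles the two best arms when they are close. Finally, a bounded
shift of the top quantile changes its density by a bounded factor, which lets
us move the threshold from above the best mean to below it.
Appendix~\ref{app:lower} gives the full proof.

For $\delta>0$ and $\alpha\ge0$, define
\begin{equation}\label{eq:rate}
 \Rate(\delta,\alpha):=\inf\left\{T>0:\
 \E_\Pi\min\left\{H_{\delta/T}(\mu),\frac T{\alpha+\delta}\right\}\le T\right\}.
\end{equation}

\begin{corollary}[Optimality of \textsc{Pay-as-You-Go}]\label{cor:optimal}
Let $\Pi\in\mathcal P_B$ and $A:=1920\,C_B$.
\begin{enumerate}[label=(\roman*)]
\item (\textbf{Bayes risk}) For all $c>0$ and $\lambda\in(0,1]$,
\[
 C_B^{-1}\E_\Pi[\rho]\le R^\star(\Pi)\le R^{\PG}(\Pi)\le640\,\E_\Pi[\rho].
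\]
\item (\textbf{Sample complexity}) For all $\delta>0$ and $\alpha\ge0$,
\[
 A^{-1}\,\Rate(A\delta,A\alpha)\le\Tstar(\delta,\alpha)
 \le A\,\Rate(\delta/A,\alpha/A).
\]
\item (\textbf{Budgets without the prior}) Let $\delta,T>0$ and $\alpha\ge0$.
Suppose some policy is $(\delta,\alpha)$-feasible with $\E_\Pi[\tau]\le T$.
Then $\PG$ with $c=\delta/T$, $\lambda=\delta/(\alpha+\delta)$ and the terminal
coin is $(A\delta,A\alpha)$-feasible with $\E_\Pi[\tau]\le AT$.
\end{enumerate}
\end{corollary}

Up to constants, the prior is needed to know which triples $(\delta,\alpha,T)$
are achievable, but not to achieve them. The corollary also says which
instances to leave unresolved: those whose hardness exceeds about
$T/(\alpha+\delta)$. For Gaussian priors, \eqref{eq:rate} can be evaluated and
the slack in the budgets disappears.

\begin{corollary}[Gaussian Priors]\label{cor:gauss}
Let the rewards be unit-variance Gaussian and
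$\Pi=\mathcal N(\nu,\sigma_0^2)^{\otimes K}$. Put
$h:=1/(\sigma_0^2\log K)$ and $\kappa:=\sqrt{\log K}/\sigma_0$. Up to universal
factors,
\begin{equation}\label{eq:gauss-risk}
 R^\star(\Pi)\asymp\E_\Pi[\rho]\asymp
 \min\Bigl\{\lambda,\ cK+cKh\,L(cKh)+\kappa\sqrt{c\lambda L(\lambda)}\Bigr\}.
\end{equation}
There is a universal $\varepsilon_0>0$ such that, whenever
$\alpha+\delta\le\varepsilon_0$,
\begin{equation}\label{eq:gauss-T}
 \Tstar(\delta,\alpha)\asymp K+Kh\log\frac1\delta
 +\frac{\kappa^2}{\alpha+\delta}\left[1+\log\frac{\alpha+\delta}\delta\right].
\end{equation}
\end{corollary}

The last term of \eqref{eq:gauss-T} has the order of \eqref{eq:hht}. It can
dominate only when $\alpha+\delta=O((\log K)^2/K)$.

Every nondegenerate Gaussian prior $\mathcal N(\nu,\Sigma)$ lies between
constant multiples of two i.i.d.\ Gaussian priors. By \eqref{eq:gauss-risk},
$\PG$ is therefore within a factor $C(\nu,\Sigma)$ of optimal for such a prior,
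at all prices. This includes the priors of \citet{HHT26b}. Some dependence on
$\nu$ is unavoidable, since a prior can all but name the best arm. The next
result shows that excluding this by symmetry is not sufficient for a constant
factor.

\begin{proposition}[Exchangeable Priors]\label{prop:exch}
Let the rewards be unit-variance Gaussian.
\begin{enumerate}[label=(\roman*)]
\item There is a universal $C$ such that $R^{\PG}(\Pi)\le CKR^\star(\Pi)$ for
every exchangeable prior $\Pi$ on instances.
\item For each $K$ there are two exchangeable priors such that, for $\lambda=1$
and all small $c$, every policy has
$R^\pi(\Pi)\ge\frac{K-1}{102}R^\star(\Pi)$ under one of them.
\end{enumerate}
\end{proposition}

Appendices~\ref{app:cor} and~\ref{app:exch} prove these three statements.

\section{Conclusion}\label{sec:conclusion}

For i.i.d., hierarchical and balanced priors, the Bayes risk of best-arm
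identification with abstention is $\E_\Pi\min\{\lambda,cH_c(\mu)\}$ up to a
constant factor, and one algorithm attains it without the prior. Our constants
are large and have not been optimized, and our $C_B$ grows exponentially with
$B$. Finding the best competitive ratio, and treating top-$m$ selection or a
hard sampling budget, remain open.

\appendix

\section{Properties of the Testing Time}\label{app:N}

We use throughout that $L$ is nonincreasing, that $xL(x)$ is increasing, and
that $L(x/u)\le L(x)+\log u$ for $u\ge1$.

\begin{proof}[Proof of Lemma~\ref{lem:N}]
\textbf{Step 1: Monotonicity.} We have
\[
 (1-s)d_s(y,z)=(1-s)b(\theta_y)+sb(\theta_z)-b\bigl((1-s)\theta_y+s\theta_z\bigr).
\]
The right side is concave in $s$, positive on $(0,1)$ and zero at $s=1$. Hence
$d_s$ is positive, continuous and nondecreasing in $s$. It follows that
$n\mapsto n\,d_{1/L(xn)}$ is continuous and increases to infinity, which
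gives~(i).

The derivatives of the right side in $\theta_y$ and $\theta_z$ are
$(1-s)(y-y_s)$ and $s(z-y_s)$, where $y_s=b'((1-s)\theta_y+s\theta_z)$ lies
between $y$ and $z$. So $d_s$ increases when $y$ and $z$ move apart. For
$x\le x'$, the inequality in \eqref{eq:N} holds at price $x'$ with $n=N_x$, and
at price $x$ with $n=(x'/x)N_{x'}$. This proves (ii).

\textbf{Step 2: Gaussian Rewards.} Here $d_s(y,z)=s/h$ with $h=2(y-z)^{-2}$.
Thus $N_x=\max\{1,n\}$, where $n$ solves $n=hL(xn)$. Since $n\ge h$, we get
$n\le hL(xh)$, and then
$n\ge h[L(xh)-\log L(xh)]\ge hL(xh)/2$. Every $z$ in \eqref{eq:H} has
$z-\mu_{(r)}\le\Delta_r$ for $r\ge2$, which gives the lower bound in
\eqref{eq:Hgauss}. The midpoint of the two largest means has
$z-\mu_{(r)}\ge\Delta_r/2$, and its term $r=1$ is at most twice its term $r=2$.
This gives the upper bound.
\end{proof}

\section{Proof of the Upper Bounds}\label{app:upper}

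Generate all rewards in advance, so that the bounds of an opened batch are
defined even if the batch is not completed. The rewards in a batch are
independent of the history up to its opening, and that history determines its
ticket.

\begin{lemma}[A Single Batch]\label{lem:batch}
Let $\mathsf u$ be computed from $n$ observations from $P_y$, with threshold
$\ell>0$ in \eqref{eq:bounds}. For $z>y$ and $s\in(0,1/2]$,
\[
 \Pp(\mathsf u<y)\le e^{-\ell},\qquad
 \Pp(\mathsf u>z)\le\exp\bigl(s\ell-n\,d_s(y,z)/2\bigr).
\]
The same bounds hold for $\Pp(\mathsf l>y)$ and, when $z<y$, for
$\Pp(\mathsf l<z)$.
\end{lemma}

\begin{proof}
As a function of the mean, the likelihood increases below $\overline Y$ and
decreases above it. So $\mathsf u<y$ implies $\overline Y<y$ and $g(y)>\ell$.
Some $y'<y$ then has likelihood ratio above $e^\ell$ against $y$. For each $y'$
this event has the form $\{\overline Y<t_{y'}\}$, and it has probability at
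most $e^{-\ell}$ by Markov's inequality. The events are nested, so their union
obeys the same bound.

Let $\Lambda$ be the log-likelihood ratio of $y$ against $z$. If
$\Lambda>\ell$, then $\overline Y<z$ and $g(z)>\ell$, so $\mathsf u\le z$. Also
$\Pp(\Lambda\le\ell)\le e^{s\ell}\E[e^{-s\Lambda}]=e^{s\ell-n(1-s)d_s(y,z)}$.
The argument for $\mathsf l$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bound $c\tau\le\lambda$ holds by construction.

\textbf{Step 1: The Error Probability.}
Let $\mathsf U$ be the event that some opened batch of $a^\star$ has
$\mathsf u<\mu_{(1)}$. Let $\mathsf L$ be the event that some opened batch of
some arm $i$ has $\mathsf l>\mu_i$. If neither occurs, returning
$i_1\ne a^\star$ would give
$\mu_{i_1}\ge\underline\mu_{i_1}\ge\overline\mu_{i_2}\ge\overline\mu_{a^\star}
\ge\mu_{(1)}$, which is impossible.

The opened batches have total size at most $2\tau$. If the batch of size $n$ of
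the best arm has ticket $j$, then at least $j$ batches of that size were
opened. So the sum of $jn$ over the opened batches of the best arm is also at
most $2\tau$. Apply Lemma~\ref{lem:batch} conditionally at each opening and use
$e^{-L(x)}\le e^{-2}x$. This gives
\begin{equation}\label{eq:fail}
 \max\{\Pp_\mu(\mathsf U),\Pp_\mu(\mathsf L)\}\le2e^{-2}c\,\E_\mu[\tau],
\end{equation}
and hence $\Pp_\mu(\err)\le c\,\E_\mu[\tau]$.

\textbf{Step 2: Each Round Pulls an Unsettled Arm.}
Fix $z\in(\mu_{(2)},\mu_{(1)})$. Call $a^\star$ \emph{settled} once
$\underline\mu_{a^\star}\ge z$, and another arm $i$ settled once
$\overline\mu_i\le z$. Off $\mathsf U$ we always have $\overline\mu_{i_1}>z$.
If $i_1$ and $i_2$ are both settled, it follows that $i_1=a^\star$ and
$\underline\mu_{i_1}\ge z\ge\overline\mu_{i_2}$, so the algorithm stops.

Let $W$ be the total size of the batches opened by unsettled arms. We have
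shown that $\tau\le2W$ off $\mathsf U$. On $\mathsf U$ we use $\tau\le1/c$. By
\eqref{eq:fail}, $\E_\mu[\tau]\le2\E_\mu[W]+2e^{-2}\E_\mu[\tau]$, so
$\E_\mu[\tau]\le3\E_\mu[W]$.

\textbf{Step 3: The Cost of Settling.}
Put $n_r:=N_{cr}(\mu_{(r)},z)$ and $S:=\sum_rn_r\ge K$. By
Lemma~\ref{lem:N}(ii), $n_2\ge\cdots\ge n_K$. Say that a completed batch
\emph{fails} if its arm is unsettled afterwards. Each batch counted in $W$
either has size one or follows a failed batch of half its size. So $W$ is at
most $K$ plus twice the total size of the failed batches. Classify these by the
rank $r$ of the arm, the size $n$ and the ticket $j$. Sums over $n$ run over
powers of two.

\emph{(a) Batches with $n<n_r$.} Their total size is at most $2S$.

\emph{(b) Batches with $r\ge2$, $n\ge n_r$ and $j<r(n_r/n)^2$.} Tickets of a
given size are distinct. The number of such batches of size $n$ is therefore at
most
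\[
 \max_{r\ge2:\,n_r\le n}\frac{rn_r^2}{n^2}
 \le\frac2{n^2}\sum_{r=2}^K\min\{n_r,n\}^2,
\]
by monotonicity of $n_r$ and $r\le2(r-1)$. Since
$\sum_n\min\{n_r,n\}^2/n\le4n_r$, their total size is at most $8S$.

\emph{(c) All other batches.} Put $u:=n/n_r\ge1$. The relevant threshold is
$L(cn)$ for $r=1$ and $L(cjn)$ for $r\ge2$. In both cases it is at most
$L(crn_r)+\log u$. Take $s=1/L(crn_r)$, so that $n\,d_s(\mu_{(r)},z)\ge u$. By
Lemma~\ref{lem:batch}, the batch fails with conditional probability at most
$e\sqrt u\,e^{-u/2}\le12.5\,u^{-2}$. The expected total size of these failures
is at most $\sum_r\sum_{n\ge n_r}12.5\,n_r^2/n\le25S$.

Hence $\E_\mu[W]\le K+70S\le71S$. Taking the infimum over $z$ gives
$\E_\mu[\tau]\le213H_c(\mu)$.

\textbf{Step 4: The Risk.}
Abstention implies $\lambda<c(\tau+2)$. Therefore
$R^{\PG}(\mu)\le3c\,\E_\mu[\tau]+2c\le640\,cH_c(\mu)$, using $H_c\ge2$. Also
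$R^{\PG}(\mu)\le3\lambda$, because $c\tau\le\lambda$.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

Fix a policy and omit it from the notation. In this appendix $\lesssim$ hides
constants that depend only on $B$, and $\eta:=10^{-6}$. The event
$\{D\ne a^\star\}$ includes abstention and nontermination, so
\begin{equation}\label{eq:notcorrect}
 \lambda\,\Pp_\mu(D\ne a^\star)\le R(\mu).
\end{equation}

\subsection{A Many-to-One Change of Measure}

\begin{lemma}[Growth of the Likelihood Ratio]\label{lem:slow}
Let $1\le n\le N_x(y,z)$ and $\ell:=L(xn)$. Let $\Lambda_m$ be the
log-likelihood ratio of $y$ against $z$ for the first $m$ terms of an i.i.d.\
sequence from $P_y$. With probability at least $0.9$,
\[
 \Lambda_m\le1+\ell\sqrt{m/n}\qquad\text{for all integers }0\le m\le\eta n.
\]
\end{lemma}

\begin{proof}
If $n=1$, only $m=0$ occurs. Otherwise put $s:=1/\ell\le1/2$, so that
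$d_s(y,z)\le1/n$ by Lemma~\ref{lem:N}(i). The function
$\psi(v):=1-s+sv-v^s$ is convex and nonnegative, and it decreases on $(0,1]$.
Since $e^{-\Lambda_m}$ is a martingale with mean one, $\psi(e^{-\Lambda_m})$ is
a submartingale with mean $1-e^{-m(1-s)d_s(y,z)}\le m/n$. For $1\le a\le\ell$,
\[
 \psi(e^{-a})=s\int_0^a(e^{-su}-e^{-u})\,\dd u
 \ge\frac{sa}2\,e^{-1}(1-e^{-1/4})\ge\frac a{25\ell},
\]
where we kept only $u\ge a/2$. For $k\ge0$, let $M_k:=\eta4^{-k}n$ and
$a_k:=\max\{1,\ell\sqrt\eta\,2^{-k-1}\}$. Doob's inequality gives
\[
 \Pp\Bigl(\max_{m\le M_k}\Lambda_m\ge a_k\Bigr)
 \le\frac{25\ell M_k}{na_k}\le50\sqrt\eta\,2^{-k}.
\]
These bounds sum to $0.1$. Finally, $a_k\le1+\ell\sqrt{m/n}$ whenever
$M_{k+1}<m\le M_k$.
\end{proof}

In the next lemma the probability under $z$ appears only once, however many
means are compared with $z$.

\begin{lemma}[Many-to-One Comparison]\label{lem:many}
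Fix an arm $i$ and the means of the other arms, and write $\Pp^y,\E^y$ for the
law of the run when $\mu_i=y$. Let $y_1,\ldots,y_M\ne z$, and let
$n_1\ge\cdots\ge n_M\ge1$ satisfy $n_r\le N_{cr}(y_r,z)$. Let $a_r=\gamma n_r$,
where $0<\gamma\le c$ and $\sum_ra_r\le1$. For every arm $k$,
\[
 0.9\sum_{r=1}^Ma_r\le37\,\Pp^z(D=k)
 +\sum_{r=1}^M\Bigl[a_r\Pp^{y_r}(D\ne k)+\eta^{-1}c\,\E^{y_r}[T_i]\Bigr].
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Change of Measure.}
Let $\Lambda^r$ be the log-likelihood ratio of $y_r$ against $z$ for the $T_i$
observations from arm $i$. Put $\ell_r:=L(crn_r)$,
$\beta_r:=\sqrt{T_i/n_r}$ and
\[
 \mathsf G_r:=\{D=k,\ T_i\le\eta n_r,\ \Lambda^r\le1+\ell_r\beta_r\}.
\]
The run terminates on $\mathsf G_r$, and its likelihood ratio there is
$e^{\Lambda^r}$. Lemma~\ref{lem:slow} and Markov's inequality give
\[
 \E^z\bigl[\ind_{\mathsf G_r}e^{\Lambda^r}\bigr]=\Pp^{y_r}(\mathsf G_r)
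 \ge0.9-\Pp^{y_r}(D\ne k)-\frac{\E^{y_r}[T_i]}{\eta n_r}.
\]
Multiply by $a_r\le cn_r$ and sum. It remains to show that
$\sum_ra_r\ind_{\mathsf G_r}e^{\Lambda^r}\le37$ on every run.

\textbf{Step 2: A Pathwise Bound.}
The $a_r$ are nonincreasing, so $ra_r\le\min\{1,crn_r\}$ and
$e^{\ell_r}\le e^2/(ra_r)$. On $\mathsf G_r$ we have $\beta_r\le1/2$, and hence
$e^{\Lambda^r}\le e^2(ra_r)^{-\beta_r}$. Since $5e^2<37$, it suffices to prove
\begin{equation}\label{eq:pathwise}
 \sum_{r:\,\beta_r\le1/2}a_r(ra_r)^{-\beta_r}\le5.
\end{equation}
The terms with $(ra_r)^{-\beta_r}\le e$ contribute at most $e$. This covers all
terms if $T_i=0$. Group the others by the integer $m\ge1$ for which
$2^{-m-1}<\beta_r\le2^{-m}$, and put $A_m:=\gamma4^mT_i$. In group $m$,
\[
 A_m\le a_r<4A_m,\qquad ra_r<e^{-1/\beta_r}\le e^{-2^m}.
\]
Each term is at most $\sqrt{a_r/r}$, because $ra_r\le1$ and $\beta_r\le1/2$.
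So the group contributes at most
\[
 \sum_{1\le r<e^{-2^m}/A_m}2\sqrt{A_m/r}\le4e^{-2^{m-1}}.
\]
These bounds sum to less than $2.1$, which proves \eqref{eq:pathwise}.
\end{proof}

Suppose $\mu$ and $\mu'$ differ only at arm $i$ and have different best arms.
Take $M=1$, $k=a^\star(\mu)$, $n_1=N_c(\mu_i,\mu_i')$ and
$a_1=\min\{\lambda,cn_1\}$. The lemma and \eqref{eq:notcorrect} give
\begin{equation}\label{eq:two}
 \min\{\lambda,cN_c(\mu_i,\mu_i')\}\lesssim R(\mu)+R(\mu').
\end{equation}

\subsection{The Prior on the Quantile Scale}

Both sides of Theorem~\ref{thm:lower} are linear in $\Pi$, so we assume from
now on that $\Pi$ is $B$-balanced. Let $q(u):=F^{-1}(e^{-u/K})$ for $u>0$. This
function is strictly decreasing because $F$ has no atoms. We may write
$\mu_i=q(t_i)$, where $t\in(0,\infty)^K$ has density
\[
 f(t):=w\bigl(q(t_1),\ldots,q(t_K)\bigr)\,K^{-K}e^{-\sum_it_i/K}.
\]
We identify $t$ with its instance. The best arm has the smallest coordinate,
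denoted by $V$. The second-smallest coordinate is denoted by $V+G$. If $t$ and
$t'$ differ only in coordinate $i$, then
\begin{equation}\label{eq:move}
 f(t)\le Be^{(t_i'-t_i)/K}f(t').
\end{equation}
Write $f(t_{-i},v)$ for the density with coordinate $i$ set to $v$. Integrating
\eqref{eq:move} in both directions gives
\begin{equation}\label{eq:int}
 B^{-1}Kf(t_{-i},v)\le\int_v^\infty f(t)\,\dd t_i\le BKf(t_{-i},v).
\end{equation}

\begin{lemma}[Prior Geometry]\label{lem:prior}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Given $t_{-i}$ and the event $t_i>v$, the density of $t_i$ is within a
factor $B$ of $K^{-1}e^{-(t_i-v)/K}$.
\item The density of $V$ satisfies $f_V(v)\le B^2e^{2B}f_V(v+2)$ for all $v>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $t_{-i}$, the function $w$ is within a factor $B$ of any of its
averages in $t_i$. This gives (i). Next,
$f_V(v)=\sum_i\int_{(v,\infty)^{K-1}}f(t_{-i},v)\,\dd t_{-i}$. By
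\eqref{eq:int}, the hazard rate $f_V(v)/\Pp(V>v)$ lies in $[1/B,B]$. Hence
$f_V(v)\le B\,\Pp(V>v)\le Be^{2B}\Pp(V>v+2)\le B^2e^{2B}f_V(v+2)$.
\end{proof}

By averaging, (i) also holds if we condition on the values of only some of the
other coordinates and on the event that all remaining ones exceed $v$.

\subsection{The Cost of the Many Inferior Arms}

For $v>1$ and $r\in[K]$, define
\[
 n_r(v):=N_{cr}\bigl(q(v+r),q(v-1)\bigr),\qquad
 S(v):=\sum_{r=1}^Kn_r(v),\qquad \sigma(v):=\min\{\lambda,cS(v)\}.
\]
By Lemma~\ref{lem:N}(ii), $n_r(v)$ is nonincreasing in $r$.

\begin{lemma}[Inferior Arms]\label{lem:bulk}
We have $\E[\sigma(V+2)]\lesssim R(\Pi)$.
\end{lemma}

\begin{proof}
Put $a_r(v):=\sigma(v)n_r(v)/S(v)$. Let $a(v,u):=a_{\lceil u\rceil}(v)$ for
$0<u\le K$, and $a(v,u):=0$ otherwise. Then $a\le\lambda$ and
$\int a(v,u)\,\dd u=\sigma(v)\le\lambda$. Call $t_{-i}$ \emph{regular} if its
smallest coordinate $v$ exceeds one and
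$\sum_{j\ne i}a(v,t_j-v)\le2B\lambda$.

\textbf{Step 1: One Arm.}
Fix a regular $t_{-i}$ whose minimum $v$ is attained at a unique arm $k$. For
$u\in(0,1)$, apply Lemma~\ref{lem:many} with
\[
 z=q(v-u),\qquad y_r=q(v+r-u),\qquad n_r=n_r(v),\qquad a_r=a_r(v).
\]
The condition $n_r\le N_{cr}(y_r,z)$ holds because
$q(v+r)\le y_r<z\le q(v-1)$. Arm $k$ is best under each $y_r$, and arm $i$ is
best under $z$. Integrate over $u$ and multiply by $f(t_{-i},v)$. By
\eqref{eq:move}, $f(t_{-i},v)\le eBf(t)$ whenever $t_i\le v+K$. We obtain
\begin{equation}\label{eq:onearm}
 \sigma(v)f(t_{-i},v)\lesssim\int_{v-1}^vR(t)f(t)\,\dd t_i
 +\int_v^{v+K}\bigl[a(v,t_i-v)\Pp_t(D\ne a^\star)+c\,\E_t[T_i]\bigr]f(t)\,\dd t_i.
\end{equation}
We now integrate \eqref{eq:onearm} over regular $t_{-i}$ and sum over $i$.

\textbf{Step 2: The Right Side.}
In the first integral arm $i$ is best, so these terms total at most $R(\Pi)$.
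The sampling terms total at most $c\,\E_\Pi[\tau]\le R(\Pi)$. The remaining
terms total
\[
 \E\Bigl[\Pp_t(D\ne a^\star)\sum_{i\ne a^\star:\ t_{-i}\text{ regular}}
 a(V,t_i-V)\Bigr].
\]
If the inner sum is nonempty, regularity of any one of its $t_{-i}$ bounds it
by $(2B+1)\lambda$. By \eqref{eq:notcorrect}, the expectation is at most
$(2B+1)R(\Pi)$.

\textbf{Step 3: The Left Side.}
By \eqref{eq:int}, the left side totals at least
\[
 \frac1{BK}\,\E\bigl[\sigma(V)\ind\{V>1\}\,
 \#\{i\ne a^\star:t_{-i}\text{ regular}\}\bigr].
\]
Given $a^\star$ and the value of $V>1$, Lemma~\ref{lem:prior}(i) shows that
$\sum_ja(V,t_j-V)$ has mean at most $B\lambda$. With conditional probability at
least $1/2$ this sum is at most $2B\lambda$, and then $t_{-i}$ is regular for
all $K-1$ arms $i\ne a^\star$. Hence
$\E[\sigma(V)\ind\{V>1\}]\lesssim R(\Pi)$. Finally, by
Lemma~\ref{lem:prior}(ii),
\[
 \E[\sigma(V+2)]\lesssim\int_0^\infty\sigma(v+2)f_V(v+2)\,\dd v
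 \le\E[\sigma(V)\ind\{V>1\}].\qedhere
\]
\end{proof}

\subsection{The Cost of the Two Best Arms}

Let $\chi(u,u'):=\min\{\lambda,cN_c(q(u),q(u'))\}$.

\begin{lemma}[A Close Top Pair]\label{lem:pair}
We have
$\E\bigl[\{\chi(V,V+G/3)+\chi(V+G,V+G/3)\}\ind\{G<3\}\bigr]\lesssim R(\Pi)$.
\end{lemma}

\begin{proof}
For distinct $\xi,\zeta\in[0,1]$, obtain $t^{\xi,\zeta}$ from $t$ by moving the
best arm to $V+\xi G$ and the second-best arm to $V+\zeta G$. On each region
with a given ordered top pair, this map is linear with absolute determinant
$|\xi-\zeta|$. The two arms remain the top two, in an order fixed by the sign
of $\zeta-\xi$, so different regions have disjoint images. On $\{G<3\}$, two
uses of \eqref{eq:move} give $f(t)\le B^2e^3f(t^{\xi,\zeta})$. Therefore
\[
 \E\bigl[R(t^{\xi,\zeta})\ind\{G<3\}\bigr]\le\frac{B^2e^3}{|\xi-\zeta|}R(\Pi).
\]
The claim follows because \eqref{eq:two} gives
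\[
 \chi(V,V+G/3)\lesssim R(t^{0,1/6})+R(t^{1/3,1/6}),\qquad
 \chi(V+G,V+G/3)\lesssim R(t^{2/3,1})+R(t^{2/3,1/3}).\qedhere
\]
\end{proof}

\subsection{Completion of the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In \eqref{eq:H} take $z:=q(V+\min\{G,3\}/3)$, which lies strictly between the
two largest means. Split the sum into the best arm, the other arms with
$t_i<V+3$, and the arms with $t_i\ge V+3$. Multiply each part by $c$ and cap it
at $\lambda$. This gives $\rho\le\rho_1+\rho_2+\rho_3$.

\textbf{Step 1: The Best Arm.}
We have $\rho_1\le\chi(V,V+G/3)\ind\{G<3\}+\chi(V,V+1)$. By
Lemma~\ref{lem:prior}(i),
\[
 \Pp(G<3\mid V)\ge1-\bigl(1-B^{-1}(1-e^{-3/K})\bigr)^{K-1}\gtrsim1.
\]
On $\{G<3\}$ we have $\chi(V,V+1)\le\chi(V,V+G/3)$. Hence
$\E[\rho_1]\lesssim\E[\chi(V,V+G/3)\ind\{G<3\}]\lesssim R(\Pi)$ by
Lemma~\ref{lem:pair}.

\textbf{Step 2: Nearby Arms.}
Such arms exist only if $G<3$. By Lemma~\ref{lem:N}(ii), each contributes at
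most $\chi(V+G,V+G/3)$ to $\rho_2$. By Lemma~\ref{lem:prior}(i), their expected
number given $(V,G)$ is at most $1+3B$. Lemma~\ref{lem:pair} gives
$\E[\rho_2]\lesssim R(\Pi)$.

\textbf{Step 3: Distant Arms.}
Condition on $a^\star$ and $V$, and put $v:=V+2$, so that $z\ge q(v-1)$. For an
arm with $t_i\ge V+3$, let $k_i$ be its rank and let
$r:=\min\{\lfloor t_i-v\rfloor,K\}\ge1$. Then $\mu_i\le q(v+r)$, and
Lemma~\ref{lem:N}(ii) gives
\[
 N_{ck_i}(\mu_i,z)\le(1+r/k_i)\,n_r(v).
\]
Condition also on $t_i$, and reveal the other $K-2$ coordinates one at a time.
Each falls in $(V,V+r)$, and so outranks $i$, with conditional probability at
least $B^{-1}(1-e^{-r/K})\ge p:=r/(2BK)$. Thus $k_i$ stochastically dominates
$1+\mathrm{Bin}(K-2,p)$, and $1/k_i$ has conditional mean at most
$1/((K-1)p)\le4B/r$.

For each $r<K$, the expected number of arms with that value of $r$ is at most
$B$. At most $K$ arms have $r=K$, and $Kn_K(v)\le S(v)$. The sum over distant
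arms therefore has conditional mean at most $(1+4B)(1+B)S(V+2)$. Jensen's
inequality gives $\E[\rho_3\mid V]\lesssim\sigma(V+2)$, and
Lemma~\ref{lem:bulk} gives $\E[\rho_3]\lesssim R(\Pi)$.
\end{proof}

\section{Proofs of the Corollaries}\label{app:cor}

Write $\Psi(c):=\E_\Pi\min\{\lambda,cH_c(\mu)\}$. With
$\lambda=\delta/(\alpha+\delta)$, the inequality in \eqref{eq:rate} reads
$\Psi(\delta/T)\le\delta$. Scaling both budgets by the same factor leaves
$\lambda$ unchanged.

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
Part (i) combines Theorems~\ref{thm:upper} and~\ref{thm:lower}. Now let
$\lambda=\delta/(\alpha+\delta)$.

\textbf{Step 1: From Budgets to Risk.}
A $(\delta,\alpha)$-feasible policy with $\E_\Pi[\tau]\le T$ has risk at most
$\delta+\lambda\alpha+\delta\le3\delta$ at $c=\delta/T$. By
Theorem~\ref{thm:lower}, $\Psi(\delta/T)\le3C_B\delta\le A\delta$. Hence
$\Rate(A\delta,A\alpha)\le AT$, which is the lower bound in (ii).

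\textbf{Step 2: From Risk to Budgets.}
Suppose $R^{\PG}(\Pi)\le u\delta$. With the terminal coin, the error
probability is at most $u\delta$, the abstention probability is at most
$(1-\lambda)u\delta/\lambda=u\alpha$, and $\E_\Pi[\tau]\le u\delta/c$. In the
setting of (iii), Step 1 and Theorem~\ref{thm:upper} allow $u=A$. For the upper
bound in (ii), let $T$ satisfy the inequality in \eqref{eq:rate} for the
budgets $(\delta/A,\alpha/A)$, and take $c=\delta/(AT)$. Then
$R^{\PG}(\Pi)\le640\delta/A\le\delta$, so we may take $u=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
All constants in this proof are universal. Put $k:=\sqrt{\log K}$. Write
$\mu_i=\nu+\sigma_0Z_i$, $X_r:=\Delta_r/\sigma_0$, $h_r:=\Delta_r^{-2}$ and
$Z^\ast:=\max_i|Z_i|$. A union bound gives $\Pp(Z^\ast>2k+s)\le e^{-s^2/2}$ for
$s\ge0$. Let $\phi$ and $\Phi$ be the standard normal density and distribution
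function.

\textbf{Step 1: Counting Small Gaps.}
The expected number of $r\ge2$ with $X_r\le x$ is
\[
 m(x)=K(K-1)\int\phi(u)\Phi(u)^{K-2}[\Phi(u)-\Phi(u-x)]\,\dd u.
\]
The bracket is at most $xe^{x|u|}\phi(u)\le xe^{x|u|}(1+|u|)(1-\Phi(u))$, by
the Mills ratio bound. The second-largest $Z_i$ has density
$K(K-1)\phi\,\Phi^{K-2}(1-\Phi)$. Hence
\[
 m(x)\le x\,\E\bigl[(1+Z^\ast)e^{xZ^\ast}\bigr]\lesssim kx\,e^{2kx+x^2}.
\]
For $1/k\le x\le k/6$, this is $O(k^2\sqrt K)=O(Kk^{-10})$. Also $m\le K$.
Therefore
\begin{equation}\label{eq:count}
 m(x)\lesssim kx\quad(x\le1/k),\qquad
 m(x)\lesssim K\min\{1,(x/k)^5\}\quad(x\ge1/k).
\end{equation}

\textbf{Step 2: The Upper Bound in \eqref{eq:gauss-risk}.}
We use \eqref{eq:Hgauss}. By \eqref{eq:count},
\[
 \E\sum_{r:X_r>1/k}h_r^2\le4\sigma_0^{-4}\int_{1/k}^\infty x^{-5}m(x)\,\dd x
 \lesssim Kh^2.
\]
Moreover $h_rL(crh_r)\le h_rL(cKh)+h_r\log(K/r)+h$, and
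$\sum_r\log^2(K/r)\le2K$. By Cauchy--Schwarz, the arms with $X_r>1/k$
contribute $O(cKhL(cKh))$ to $\Psi(c)$.

Among the other arms, the expected number with $\Delta_r\le x$ is $O(\kappa x)$
for every $x>0$. Since the integrand below is nonincreasing, they contribute at
most a constant times
\[
 \kappa\int_0^\infty\min\{\lambda,cx^{-2}L(cx^{-2})\}\,\dd x
 \lesssim\kappa\sqrt{c\lambda L(\lambda)}.
\]
The last bound follows by splitting the integral at
$x_0:=\sqrt{cL(\lambda)/\lambda}$.

\textbf{Step 3: The Lower Bound in \eqref{eq:gauss-risk}.}
We always have $\rho\ge\min\{\lambda,cK\}$. With probability at least $1/2$,
$Z^\ast\le2k+2$. Then all $h_r\gtrsim h$, and
$\rho\gtrsim\min\{\lambda,cKhL(cKh)\}$.

Since $K(1-\Phi(k))\gtrsim1$, the second-largest $Z_i$ exceeds $k$ with
probability bounded away from zero. Given its value $u\ge k$, the largest $Z_i$
is a standard normal conditioned to exceed $u$, so its hazard rate is at least
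$k$. Thus $\Pp(\Delta_2\le x_0)\gtrsim\min\{1,\kappa x_0\}$. On that event
$\rho\gtrsim\lambda$. Hence
$\Psi(c)\gtrsim\min\{\lambda,\kappa\sqrt{c\lambda L(\lambda)}\}$. With
Corollary~\ref{cor:optimal}(i), this proves \eqref{eq:gauss-risk}.

\textbf{Step 4: The Sample Complexity.}
Put $\varepsilon:=\alpha+\delta$, $\lambda:=\delta/\varepsilon$ and
$T_0:=K+KhL(\delta)+\kappa^2L(\lambda)/\varepsilon$. By \eqref{eq:gauss-risk},
\[
 \frac{\Psi(\delta/T)}\delta\asymp\min\{\varepsilon^{-1},Q(T)\},\qquad
 Q(T):=\frac KT+\frac{Kh}TL\Bigl(\frac{\delta Kh}T\Bigr)
 +\kappa\sqrt{\frac{L(\lambda)}{\varepsilon T}}.
\]
For $u\ge1$, the middle term of $Q(uT_0)$ is $O((1+\log u)/u)$, so
$Q(uT_0)\lesssim u^{-1/2}$. For $u\le1$, one of the three summands of $T_0$ is
at least $T_0/3$, and the corresponding term gives $Q(uT_0)\gtrsim u^{-1/2}$.
For the middle term this uses $L(\delta/u)\ge L(\delta)/(1+\log(1/u))$. Hence
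$\Rate(\delta,\alpha)\asymp T_0$ when $\varepsilon$ is below a universal
constant. Scaling both budgets by a constant changes $T_0$ by at most a
constant factor, so Corollary~\ref{cor:optimal}(ii) gives \eqref{eq:gauss-T}.
\end{proof}

\section{Exchangeable Priors}\label{app:exch}

We use Lemma~1 of \citet{KCG16}. If a policy stops almost surely at two
unit-variance Gaussian instances $\mu$ and $\mu'$, then for every arm $k$,
\begin{equation}\label{eq:kcg}
 \sum_i\E_\mu[T_i]\frac{(\mu_i-\mu_i')^2}2
 \ge\operatorname{kl}\bigl(\Pp_\mu(D=k),\Pp_{\mu'}(D=k)\bigr),
\end{equation}
where the binary relative entropy satisfies
$\operatorname{kl}(p',p)\ge p'\log(1/p)-\log2$. Policies with infinite risk can
be ignored.

\begin{proof}[Proof of Proposition~\ref{prop:exch}]
\textbf{Step 1: The Upper Bound.}
Let $\mu'$ be $\mu$ with its two best arms swapped, breaking ties for second
place at random. It has the same law as $\mu$. Put $u:=c\Delta_2^{-2}$ and
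$p:=\Pp_{\mu'}(D=a^\star(\mu))$. If $\Pp_\mu(D=a^\star)<1/2$ or $p\ge1/8$, then
$R(\mu)+R(\mu')\ge\lambda/8$. Otherwise $\Pp_\mu(\tau\ge1)\ge3/8$, and
\eqref{eq:kcg} gives $\E_\mu[\tau]\ge\Delta_2^{-2}\log(1/p)/3$. Treating
$p\ge\sqrt u$ and $p<\sqrt u$ separately shows that
$p+u\log(1/p)\gtrsim uL(u)$. In all cases,
\[
 R(\mu)+R(\mu')\gtrsim\min\{\lambda,c+uL(u)\}\gtrsim\rho(\mu)/K,
\]
by \eqref{eq:Hgauss}. Averaging and applying Theorem~\ref{thm:upper}
proves~(i).

\textbf{Step 2: Two Easy Priors.}
Let $\Pi_1$ and $\Pi_2$ be uniform on the permutations of $(1,0,\ldots,0)$ and
$(2,1,0,\ldots,0)$. A policy that knows the largest mean $x$ can repeat the
following attempt. It pulls each arm a number of times depending only on $K$,
so that the empirical leader is best with probability at least $3/4$. It then
pulls the leader $\lceil8\log(1/c)\rceil$ more times, and recommends it if the
mean of these pulls exceeds $x-1/2$. For small $c$, an attempt errs with
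probability at most $c$ and ends the run with probability at least $1/2$. So
$R^\star(\Pi_1)$ and $R^\star(\Pi_2)$ are at most $17c\log(1/c)$ for all small
$c$.

\textbf{Step 3: No Policy Is Good for Both.}
We may assume that $\pi$ has risk at most $Kc\log(1/c)$ under both priors,
since otherwise (ii) holds. Each instance in either support has mass at least
$K^{-2}$, so it satisfies $\Pp_\mu(D\ne a^\star)\le\sqrt c$ for small $c$. Take
$\mu$ in the support of $\Pi_1$ and raise an arm $i$ from $0$ to $2$. The
result lies in the support of $\Pi_2$. By \eqref{eq:kcg},
$2\E_\mu[T_i]\ge\frac13\log(1/c)$ for small $c$. Summing over the $K-1$ such
arms gives $R^\pi(\Pi_1)\ge(K-1)c\log(1/c)/6$, which proves~(ii).
\end{proof}

\end{document}
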